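# An exact and differentiable algebraic representation of disjunctions of smooth strongly convex sets using the perspective function

Claude

*Autonomous unpublished manuscript*

## Abstract

The convex hull of a union of compact convex sets can be written with perspective functions, which are generally not differentiable where a weight vanishes. Furman, Sawaya and Grossmann remove this singularity with a parameter ε and recover the hull as ε → 0. We show that no limit is needed when each term is defined by one strictly feasible, strongly convex $C^3$ constraint. For every ε below an explicit threshold, we give a formulation with convex $C^2$ constraints whose relaxation projects exactly onto the hull. It has two nonlinear constraints per term, each a finite formula in the original function and its gradient. For ellipsoids the constraints can be taken to be rational.

We then consider terms with several affine or strongly convex $C^3$ constraints satisfying Slater's condition. Here finitely many copies of the construction give an ideal formulation whenever any continuously differentiable convex system satisfying Slater's condition does, and we characterize these cases. In the remaining cases of this class, the least gap at a fixed, sufficiently large size is inversely proportional to the curvature of the constraints, up to constant factors. The results are illustrated by analytic examples.

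**Keywords:** disjunctive convex sets; perspective function; ideal formulation; MINLP

## 1. Introduction

Many models in process design, layout and clustering require a point to lie in one of several convex sets. The bounds that branch-and-bound obtains for such models depend on how closely the continuous relaxation follows the convex hull of the union. Nonlinear programming solvers also need differentiable constraints and a constraint qualification, and their bounds rely on convexity. In this paper, we study when all of these requirements can be met with no loss of tightness.

Let $J=\{1,\dots,q\}$ with $q\ge2$, and consider

$$F=\bigcup_{j\in J}C_j,\qquad C_j=\{x\in\mathbb R^n \mid g_{ij}(x)\le0,\ i=1,\dots,m_j\}. \tag{1}$$

Throughout, the $g_{ij}$ are proper closed convex functions and the terms $C_j$ are nonempty and compact. We write $\Delta$ for the simplex with vertices $e_1,\dots,e_q$ and $B$ for the closed Euclidean unit ball. The support function of $C_j$ is $\sigma_j(p)=\max_{x\in C_j}p\cdot x$, and its normal cone at $y\in C_j$ is $N_j(y)=\{p\mid p\cdot y=\sigma_j(p)\}$.

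Ceria and Soares [5] describe $\operatorname{conv}F$ by the system

$$x=\sum_{j}\nu_j,\qquad \lambda\in\Delta,\qquad \lambda_j\,g_{ij}(\nu_j/\lambda_j)\le0, \tag{2}$$

where the perspective function is replaced by its closure at $\lambda_j=0$. To avoid the singularity there, Furman, Sawaya and Grossmann [8] replace the last constraints by

$$u_j\,g_{ij}(\nu_j/u_j)-\varepsilon(1-\lambda_j)g_{ij}(0)\le0,\qquad u_j=(1-\varepsilon)\lambda_j+\varepsilon. \tag{3}$$

**Theorem 1 [8, Propositions 1–3].** Suppose that all $g_{ij}(0)$ are finite and that $\{x\mid g_{ij}(x)\le g_{ij}(0)\ \forall i\}=\{0\}$ for each $j$. For $0<\varepsilon<1$, the system obtained with (3) defines a compact convex set whose points with binary $\lambda$ project onto $F$. Its projection onto $x$ tends to $\operatorname{conv}F$ as $\varepsilon\to0$.

Even for two ellipses, this projection can exceed $\operatorname{conv}F$ for every $\varepsilon>0$ (see Section 4). Meanwhile, the second derivatives in (3) grow like $1/\varepsilon$. We will obtain the hull at a fixed positive ε.

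To state the result, let $\pi$ denote projection onto $(x,\lambda)$. A *formulation* is a convex set $P$ of points $z=(x,\lambda,\omega)$, with $\lambda\in\Delta$, such that $\{x\mid(x,e_j)\in\pi P\}=C_j$ for all $j$. Its projection always contains the Cayley embedding [20]

$$H=\operatorname{conv}\bigcup_j(C_j\times\{e_j\})=\Big\{(x,\lambda)\ \Big|\ \lambda\in\Delta,\ \ p\cdot x\le\sum_j\lambda_j\sigma_j(p)\ \ \forall p\Big\}. \tag{4}$$

The *gap* of $P$ is $\sup_{z\in P}\operatorname{dist}(\pi z,H)$. We call $P$ *ideal* if $\pi P=H$, in which case its projection onto $x$ is $\operatorname{conv}F$.

A formulation is *regular* if it is given by finitely many inequalities as $P=\{z\in Z\mid h_l(z)\le0\ \forall l\}$, where:

- $Z$ is a polyhedron;
- each $h_l$ is convex on $Z$ and $C^1$ near $Z$;
- some $\bar z\in Z$ satisfies $h_l(\bar z)<0$ for all $l$.

Its *size* is the total number of linear and nonlinear inequalities. It has *curvature at most* $\Gamma$ if $\bar z$ can be chosen so that

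$$h_l(z+t(z'-z))\le h_l(z)+t\nabla h_l(z)\cdot(z'-z)+\Gamma t^2|h_l(\bar z)| \tag{5}$$

for all $l$, all $z,z'\in Z$ and all $t\in[0,1]$. This is a normalized version of the curvature constant in [13]. It is unaffected by scaling a constraint or by an affine change of variables.

We use two conditions on the terms.

**(S)** Each $C_j$ contains a point $\bar x_j$ at which its nonaffine constraints are strict.

**(N)** For all $i,j\in J$ and $y\in C_i$, the function $\sigma_j$ is piecewise affine, with finitely many pieces, on every line segment contained in $N_i(y)$.

**Theorem 2.**

**(a)** Let $C_j=\{x\mid g_j(x)\le0\}$, where each $g_j$ is $C^3$ and strongly convex on $\mathbb R^n$ with $\min g_j<0$. For every $0<\varepsilon\le\varepsilon_0$, with $\varepsilon_0$ given in (12), the system (7)–(10) with the functions of Proposition 2 is an ideal regular formulation. It has $q(4n+2)$ auxiliary variables and $2q$ nonlinear constraints. These constraints are finite formulas in $g_j$, $\nabla g_j$ and $\exp$, and the only variable denominators introduced are $\lambda_j+\varepsilon$. They are $C^2$, and they are analytic if the $g_j$ are.

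**(b)** Let each $g_{ij}$ be either affine or $C^3$ and strongly convex on $\mathbb R^n$, and assume (S). An ideal regular formulation exists if and only if (N) holds. In that case one is given by linear constraints and one copy of the system in (a) for each choice of a nonaffine constraint from every term.

**(c)** For arbitrary terms (1), if (N) fails, then no regular formulation is ideal. Moreover, for each $\ell$ there is $c>0$, depending only on $\ell$ and the terms, such that every regular formulation of size at most $\ell$ and curvature at most $\Gamma$, where $\Gamma\ge1$, has gap at least $c/\Gamma$.

**(d)** For arbitrary terms (1) and $0<\varepsilon<1$, the translated version (20)–(21) of (3) is a formulation with gap at most $\varepsilon(q-1)\max_j\operatorname{diam}C_j$. If the $g_{ij}$ are $C^2$ on $\mathbb R^n$ and (S) holds, it is regular with curvature $O(1/\varepsilon)$, so the order $1/\Gamma$ in (c) is attained.

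Part (a) is the main construction. Parts (b)–(d) show how far exactness extends and what must be lost beyond that range. Section 2 reviews earlier work, Section 3 proves Theorem 2, and Section 4 gives examples. Section 5 concludes, and the Appendix proves a technical lemma.

## 2. Literature Review

A first group of methods describes the hull exactly. The formulation of Balas [2] for polyhedra was extended to convex terms by Ceria and Soares [5] and by Stubbs and Mehrotra [19]. Günlük and Linderoth [11] and Bernal Neira and Grossmann [4] express perspective constraints with cones, leaving the singularity to a conic solver. Gusev and Bernal Neira [12] give exact hull reformulations for quadratic and polynomial terms by clearing denominators, together with a rotated-cone version for convex quadratics. Their polynomial inequalities are differentiable, but the defining functions are generally not convex.

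Vielma [20] derives ideal formulations from the Cayley embedding. For terms $b_j+r_jC$ that are copies of a single set, his Proposition 2 scales $C$ by $\sum_jr_j\lambda_j$, which stays positive when all $r_j>0$. This is the closest precedent that we know for Theorem 2(a), in which the terms may have unrelated shapes. His Proposition 5 writes a Cayley embedding as an intersection of simpler ones, an idea that we use for part (b).

A second group keeps convex differentiable constraints and gives up exactness of the relaxation. It includes the ε-approximations of Grossmann and Lee [10], Sawaya and Grossmann [17], and Furman, Sawaya and Grossmann [8]. It also includes Big-M formulations, the reformulation of Agarwal [1], and finite collections of perspective cuts [7]. Samakhoana and Grimmer [16] determine the best smooth approximations of a convex cone, whose error is inversely proportional to the smoothness constant. Theorem 2(c) has the same order, but it allows several constraints and arbitrary auxiliary variables.

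Table 1 compares these approaches for smooth data. A blank means that the property is not guaranteed.

**Table 1: Comparison of formulations**

| Approach | Exact hull | Convex functions | Differentiable | Terms covered |
|---|:-:|:-:|:-:|---|
| Closed perspective or gauge [5,19,20] | X | X | | convex |
| Conic hull, written with convex functions [4,11,12] | X | X | | conic |
| Cleared denominators [12] | X | | X | polynomial |
| ε-approximation [8] | | X | X | as in Theorem 1 |
| This paper | X | X | X | as in Theorem 2(a), or 2(b) with (N) |

Several of our tools are classical. Blaschke's rolling theorems place a smooth, positively curved body between a small and a large ball in the sense of Minkowski summands [18, Section 3.2]. We describe ball containment with multipliers, as in the S-lemma [3], and for the inner ball this produces a Lasry–Lions sup-convolution [14]. Adding a squared gradient to turn a stationary point into a minimizer is a device from exact augmented Lagrangians [6]. Derivatives of contractive iterations are studied in [9]. Standard facts of convex analysis are taken from [15].

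## 3. New Exact Formulation of the Convex Hull of Disjunctive Convex Sets

We begin with terms as in Theorem 2(a). For a unit vector $p$, let $y_j(p)$ be the unique maximizer of $p\cdot x$ over $C_j$.

The idea is to represent each term by two sets: the centers of small balls inside it and the centers of large balls containing it. The first set receives the weight $\lambda_j+\varepsilon$, and the second cancels the excess weight ε. The cancellation is exact when the radii $0<r<R$ satisfy

$$q\varepsilon R=(1+q\varepsilon)r. \tag{6}$$

Let $h_j^{\rm in}$ and $h_j^{\rm out}$ be convex on polyhedra $Z_j^{\rm in}$ and $Z_j^{\rm out}$, and $C^2$ near them. Define

$$I_j=\{y\mid\exists\omega:\ (y,\omega)\in Z_j^{\rm in},\ h_j^{\rm in}(y,\omega)\le0\},$$

and define $O_j$ in the same way from $h_j^{\rm out}$. We require three properties.

**(B1)** $y+rB\subseteq C_j\subseteq w+RB$ for all $y\in I_j$ and $w\in O_j$.

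**(B2)** $y_j(p)-rp\in I_j$ and $y_j(p)-Rp\in O_j$ for every unit vector $p$.

**(B3)** Each of the two functions is negative somewhere on its polyhedron.

The proposed formulation $P(\varepsilon)$ is

$$x=\sum_{j\in J}(\nu_j-\varepsilon w_j), \tag{7}$$

$$(\lambda_j+\varepsilon)\,h_j^{\rm in}\!\left(\frac{\nu_j}{\lambda_j+\varepsilon},\frac{\omega_j}{\lambda_j+\varepsilon}\right)\le0,\qquad(\nu_j,\omega_j)\in(\lambda_j+\varepsilon)Z_j^{\rm in},\qquad j\in J, \tag{8}$$

$$h_j^{\rm out}(w_j,\omega_j')\le0,\qquad(w_j,\omega_j')\in Z_j^{\rm out},\qquad j\in J, \tag{9}$$

$$\lambda\in\Delta. \tag{10}$$

Unlike (2) and (3), this system does not force $\nu_j=0$ when $\lambda_j=0$. We first show that (B1)–(B3) make it exact, and then construct the functions.

**Proposition 1** Under (6) and (B1)–(B3), $P(\varepsilon)$ is an ideal regular formulation. Every point $(x,e_1)$ with $x\in\operatorname{int}C_1$ is the projection of a point of $P(\varepsilon)$ at which all nonlinear constraints are strict.

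**Proof:** The membership conditions in (8) and (9) are linear. The other constraints in (8) and (9) are convex and $C^2$, because the perspective preserves convexity and $\lambda_j+\varepsilon\ge\varepsilon$. Thus $P(\varepsilon)$ is convex. Its projection consists of the pairs $(x,\lambda)$ with $\lambda\in\Delta$ and

$$x=\sum_j\big((\lambda_j+\varepsilon)y_j-\varepsilon w_j\big),\qquad y_j\in I_j,\quad w_j\in O_j.$$

For a unit vector $p$, (B1) gives $p\cdot y_j\le\sigma_j(p)-r$ and $p\cdot w_j\ge\sigma_j(p)-R$. Hence, by (6),

$$p\cdot x\le\sum_j\lambda_j\sigma_j(p)-(1+q\varepsilon)r+q\varepsilon R=\sum_j\lambda_j\sigma_j(p).$$

By (4), $\pi P(\varepsilon)\subseteq H$.

Conversely, (B2) permits $y_j=y_j(p)-rp$ and $w_j=y_j(p)-Rp$. By (6), this choice gives $x=\sum_j\lambda_jy_j(p)$. Taking $\lambda=e_j$ and varying $p$ produces $(x,e_j)$ for every boundary point $x$ of $C_j$. Convexity then gives $H\subseteq\pi P(\varepsilon)$.

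Finally, $\lambda=e_1$ and the points in (B3) give a strictly feasible point whose projection is $(x',e_1)$ for some $x'\in C_1$. Any $x\in\operatorname{int}C_1$ can be written as $\theta x'+(1-\theta)x''$ with $0<\theta<1$ and $x''\in C_1$. The same combination of the corresponding points of $P(\varepsilon)$ is strictly feasible. ■

Each containment in (B1) can be tested by maximizing a strongly concave function. The next lemma replaces such a maximization by a finite formula. A fixed number of gradient steps locates the maximizer approximately, and an auxiliary variable makes up the remaining difference. This introduces no error and preserves convexity. Subscripts on $G$ denote partial derivatives.

**Lemma 1** Let $Z\subset\mathbb R^d$ be a compact box, let $\rho>0$, and put $A=(2\rho+1)B\subset\mathbb R^n$. Suppose that $G(z,a)$ is $C^3$ on $\mathbb R^d\times\mathbb R^n$ and that:

1. $-\Lambda I\preceq G_{aa}\preceq-I$ on $Z\times A$;
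2. for each $z\in Z$ there is $a^*(z)\in\rho B$ with $G_a(z,a^*(z))=0$;
3. $G_{zz}\succeq0$ and $E:=G_{zz}+G_{za}G_{az}+G_zG_z^T\succ0$ on $Z\times A$.

Choose $K\ge\max\{2,n,\rho,\Lambda\}$ so that, on $Z\times A$, we have $E\succeq I/K$ and the first three derivatives of $G$ have operator norm at most $K$. Put $\delta=1/(25K^8)$ and $k=\lceil\Lambda\ln(25K^9)\rceil$, and define

$$\begin{gathered}a_0(z)=0,\qquad a_{l+1}(z)=a_l(z)+\Lambda^{-1}G_a(z,a_l(z)),\\ U=G+|G_a|^2,\qquad h(z,s)=\exp U(z,a_k(z)+s)-1.\end{gathered} \tag{11}$$

Then $h$ is $C^2$, its Hessian is positive definite on $Z\times[-\delta,\delta]^n$, and for all $z\in Z$,

$$\min_{s\in[-\delta,\delta]^n}h(z,s)=\exp\Big(\max_{a\in A}G(z,a)\Big)-1.$$

The proof is in the Appendix. To apply the lemma, let $Y$ be a compact box containing every $C_j+B$. Choose constants, valid for all $j$, as follows:

- $\mu>0$ satisfies $\nabla^2g_j\succeq\mu I$ on $\mathbb R^n$;
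- $L\ge1$ bounds $|\nabla g_j|$ and $\|\nabla^2g_j\|$ on $Y+2B$;
- $\beta>0$ is a lower bound for $|\nabla g_j|$ on the boundary of $C_j$.

Such a $\beta$ exists because $\min g_j<0$. Set

$$\varepsilon_0=\frac{\mu\beta}{4qL^2},\qquad r=\frac{\beta}{2L},\qquad R=r+\frac{r}{q\varepsilon}. \tag{12}$$

For $0<\varepsilon\le\varepsilon_0$, equation (6) holds, $r\le1/2$, and $R\ge2L/\mu$. Define

$$G_j^{\rm in}(y,\tau;a)=g_j(y+a)-\tfrac{\tau}{2}(|a|^2-r^2),\qquad(y,\tau)\in Y\times[2L,L/r], \tag{13}$$

$$G_j^{\rm out}(w,\tau;a)=\tfrac12(|a-w|^2-R^2)-\tau g_j(a),\qquad(w,\tau)\in(Y+[-R,R]^n)\times[2/\mu,R/\beta]. \tag{14}$$

**Proposition 2** Let the terms be as in Theorem 2(a), and let $0<\varepsilon\le\varepsilon_0$. Then Lemma 1 applies to (13) and (14). The resulting functions $h_j^{\rm in},h_j^{\rm out}$ and their boxes satisfy (B1)–(B3), with $\omega=(\tau,s)$.

**Proof:** We omit the index $j$ and first check the hypotheses of the lemma.

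For (13), take $\rho=1/2$ and $\Lambda=L/r$. Hypothesis 1 follows from $G_{aa}=\nabla^2g(y+a)-\tau I$. The map $a\mapsto\nabla g(y+a)/\tau$ is a contraction of $\frac12B$ into itself, and its fixed point gives hypothesis 2.

For (14), we have $G_{aa}=I-\tau\nabla^2g(a)\preceq-I$ for all $a\in\mathbb R^n$. There is therefore a unique stationary point, whose norm is at most $|G_a(w,\tau;0)|=|w+\tau\nabla g(0)|$. Choose $\rho$ to bound this quantity on the box and to satisfy $C\subseteq\rho B$. Hypotheses 1 and 2 then hold with $\Lambda=(R/\beta)\max_A\|\nabla^2g\|$.

For hypothesis 3, consider a direction $\zeta=(\eta,t)$, where $t$ is the $\tau$ component. The value $\zeta^TG_{zz}\zeta$ is $\eta^T\nabla^2g(y+a)\eta$ in (13) and $|\eta|^2$ in (14). Thus $G_{zz}\succeq0$, and $\zeta^TE\zeta=0$ forces $\eta=0$, $G_{az}\zeta=0$ and $G_z\cdot\zeta=0$. In (13), the last two equations read $ta=0$ and $t(|a|^2-r^2)=0$, so $t=0$. In (14), they read $t\nabla g(a)=0$ and $tg(a)=0$. Again $t=0$, since $g$ is negative at its stationary point. Hence $E\succ0$.

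We now verify (B1). If $h^{\rm in}(y,\tau,s)\le0$, the lemma gives $G^{\rm in}(y,\tau;a)\le0$ for all $a\in2B$. In particular, $g(y+a)\le0$ for $|a|\le r$. Similarly, $h^{\rm out}(w,\tau,s)\le0$ gives $|a-w|^2-R^2\le2\tau g(a)\le0$ for all $a\in C$.

For (B2), write $\nabla g(y(p))=\beta_pp$, where $\beta\le\beta_p\le L$. In (13) and (14), respectively, take

$$(y,\tau,a)=\big(y(p)-rp,\ \beta_p/r,\ rp\big),\qquad(w,\tau,a)=\big(y(p)-Rp,\ R/\beta_p,\ y(p)\big).$$

Both points lie in the corresponding set $Z\times A$ and satisfy $G_a=0$ and $G=0$. Hence $\max_AG=0$, and the lemma provides $s$ with $h=0$.

For (B3), the gradients of $g$ at $y(p)$ and $y(-p)$ differ by a vector of norm between $2\beta$ and $2L$. Therefore

$$4r=2\beta/L\le|y(p)-y(-p)|\le2L/\mu\le R.$$

This distance is neither $2r$ nor $2R$, so for each function the zeros obtained from $p$ and $-p$ are distinct. By strict convexity, the function is negative at their midpoint. ■

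For ellipsoids, the gradient steps and the exponential can be avoided.

**Proposition 3** Let $C_j=\{x\mid(x-c_j)^TA_j^{-1}(x-c_j)\le1\}$, where $\alpha_-^2I\preceq A_j\preceq\alpha_+^2I$ and $0<\alpha_-\le\alpha_+$. If $0<r<\alpha_-^2/\alpha_+$ and $R>\alpha_+^2/\alpha_-$, then the rational functions

$$h_j^{\rm in}(y,t)=(y-c_j)^T(A_j-rtI)^{-1}(y-c_j)+r/t-1, \tag{15}$$

$$h_j^{\rm out}(w,t)=(w-c_j)^T(RI-A_j/t)^{-1}(w-c_j)+t-R \tag{16}$$

are smooth and convex on $\mathbb R^n\times[\alpha_-,\alpha_+]$ and satisfy (B1)–(B3). The radii can be chosen to satisfy (6) for any $\varepsilon>0$ with $q\varepsilon\big((\alpha_+/\alpha_-)^3-1\big)<1$.

**Proof:** We omit $j$. Both inverted matrices are positive definite on the stated range. The first terms of (15) and (16) equal

$$\max_p\{2p\cdot(y-c)-p^TAp+rt|p|^2\}\quad\text{and}\quad\max_p\{2p\cdot(w-c)-R|p|^2+p^TAp/t\}.$$

These are maxima of convex functions, so (15) and (16) are convex.

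Let $|p|=1$ and $s=(p^TAp)^{1/2}$, so that $\sigma(p)=p\cdot c+s$. At feasible points, the Cauchy–Schwarz inequality gives

$$p\cdot(y-c)+r\le\big(p^T(A-rtI)p+rt\big)^{1/2}(h^{\rm in}+1)^{1/2}\le s,$$

$$p\cdot(c-w)+s\le\big(p^T(RI-A/t)p+s^2/t\big)^{1/2}(h^{\rm out}+R)^{1/2}\le R.$$

This proves (B1). Since $y(p)=c+Ap/s$, we have

$$y(p)-rp-c=(A-rsI)p/s,\qquad c-(y(p)-Rp)=(RI-A/s)p.$$

With $t=s$, both functions vanish at these centers, which proves (B2). Property (B3) follows from $h^{\rm in}(c,\alpha_+)<0$ and $h^{\rm out}(c,\alpha_-)<0$. Finally, (6) reads $R/r=1+1/(q\varepsilon)$, and every ratio above $(\alpha_+/\alpha_-)^3$ is available. ■

We turn to terms with several constraints. The next proposition shows that, under (N), every necessary nonlinear inequality comes from a disjunction of the kind just treated.

**Proposition 4** Let each $g_{ij}$ be either affine or $C^3$ and strongly convex on $\mathbb R^n$, and assume (S) and (N). Then an ideal regular formulation is given by finitely many linear constraints and one copy of (7)–(10) for each choice of a nonaffine constraint from every term. Any sufficiently small $\varepsilon>0$ may be used.

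**Proof:** Let $V$ be the span of the sets $C_j-\bar x_j$. The substitution $x=\sum_j\lambda_j\bar x_j+x'$, with $x'\in V$, replaces the terms by $C_j-\bar x_j\subseteq V$ and preserves the hypotheses. If $V=\{0\}$, linear constraints suffice. We may therefore assume that $\sum_jC_j$ has nonempty interior.

For a choice $\iota=(i_1,\dots,i_q)$ of nonaffine constraints, let $H_\iota$ be the Cayley embedding of the sets $\{g_{i_jj}\le0\}$. Consider the subspaces spanned by subsets of the gradients of the affine constraints. Let $\Pi$ be the finite set of unit vectors $p$ for which $\mathbb Rp$ is an intersection of such subspaces. We claim that

$$H=\Big\{(x,\lambda)\ \Big|\ \lambda\in\Delta,\ \ (x,\lambda)\in H_\iota\ \ \forall\iota,\ \ p\cdot x\le\sum_j\lambda_j\sigma_j(p)\ \ \forall p\in\Pi\Big\}. \tag{17}$$

The inclusion $\subseteq$ is immediate. For the reverse inclusion, take $(x,\lambda)$ in the right-hand side and any vector $p_0$. Choose maximizers $y_j$ of $p_0$ over $C_j$, and put $\mathcal N=\bigcap_jN_j(y_j)$.

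By (S), each $N_j(y_j)$ is generated by the gradients of the active constraints, so $\mathcal N$ is polyhedral. It is pointed because $\sum_jC_j$ has interior, and every $\sigma_j$ is linear on it. Since $p_0\in\mathcal N$, it suffices to prove the inequality in (4) for each unit vector $p$ spanning an extreme ray of $\mathcal N$.

Let $T_j$ be the smallest face of $N_j(y_j)$ containing $p$, and put

$$W_j=\operatorname{span}T_j=\{d\mid p+td\in N_j(y_j)\text{ for all sufficiently small }|t|\}.$$

Extremality of $p$ gives $\bigcap_jW_j=\mathbb Rp$. The face $T_j$ is generated by the active gradients that it contains. Since $p$ lies in its relative interior, $p$ is a combination of all these gradients with positive coefficients. Call $j$ *curved* if one of them belongs to a nonaffine constraint, and *flat* otherwise.

Suppose that $j$ is curved. The Lagrangian formed with these coefficients is strictly concave, so $y_j$ is the unique maximizer of $p$ over $C_j$. Hence $\sigma_j$ is differentiable at $p$, with gradient $y_j$. Take any $l\in J$ and $d\in W_l$. By (N), the function $t\mapsto\sigma_j(p+td)$ is piecewise affine near zero. Being differentiable at zero, it equals $(p+td)\cdot y_j$ for small $|t|$. This means that $d\in W_j$. Consequently,

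$$W_l\subseteq W_j\qquad\text{for every }l\text{ and every curved }j.$$

If some index is flat, then $\mathbb Rp$ is the intersection of the $W_j$ over the flat indices. Thus $p\in\Pi$, and the required inequality appears in (17).

If all indices are curved, then $W_j=\mathbb Rp$ for every $j$. Each term then has an active nonaffine constraint with $\nabla g_{i_jj}(y_j)=\beta_jp$. We have $\beta_j>0$, because

$$\beta_j\,p\cdot(\bar x_j-y_j)\le g_{i_jj}(\bar x_j)<0\quad\text{and}\quad p\cdot(\bar x_j-y_j)\le0.$$

Therefore $y_j$ also maximizes $p$ over $\{g_{i_jj}\le0\}$, and the required inequality follows from $(x,\lambda)\in H_\iota$. This proves (17).

Represent each $H_\iota$ by Propositions 1 and 2, using separate auxiliary variables. The point $(\bar x_1,e_1)$ belongs to $H$, and Proposition 1 lifts it to a strictly feasible point of each copy. The combined formulation is thus regular. ■

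Next, we show that (N) is necessary for every regular formulation, whatever its form, and we quantify the loss when (N) fails.

**Proposition 5** Suppose that (N) fails. Then no regular formulation is ideal. For each $\ell$ there is $c>0$ such that every regular formulation of size at most $\ell$ and curvature at most $\Gamma$, where $\Gamma\ge1$, has gap at least $c/\Gamma$.

**Proof:** Let $i,j,y$ violate (N). We have $j\ne i$, since $\sigma_i$ is linear on $N_i(y)$. The normal cone of $H$ at $\zeta^0=(y,e_i)$ is

$$N_H=\{(p,\alpha)\mid\sigma_l(p)+\alpha_l\le p\cdot y+\alpha_i\ \ \forall l\in J\}. \tag{18}$$

Its image under $(p,\alpha)\mapsto(p,\ p\cdot y+\alpha_i-\alpha_j)$ is the epigraph of $\sigma_j$ restricted to $N_i(y)$. This epigraph is not polyhedral, so neither is $N_H$.

By the Karush–Kuhn–Tucker theorem, every normal cone of a regular formulation $P$ is finitely generated. The normal cones of a linear image of $P$ are preimages of these cones under the adjoint map, so they are also polyhedral. Hence $\pi P\ne H$.

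Suppose now that the quantitative claim is false. Then there is a sequence of regular formulations of size at most $\ell$ whose gaps $\gamma>0$ and curvature bounds $\Gamma\ge1$ satisfy $\Gamma\gamma\to0$. Consider a member with $\Gamma\gamma\le1$. Choose $z^0\in P$ with $\pi z^0=\zeta^0$, and define the polyhedron

$$Q=\{z\in Z\mid h_l(z^0)+\nabla h_l(z^0)\cdot(z-z^0)\le0\ \ \forall l\}\supseteq P.$$

Put $t=\sqrt{\gamma/\Gamma}\le1$. For $z\in Q$, inequality (5) gives $h_l(z^0+t(z-z^0))\le\gamma|h_l(\bar z)|$. By convexity,

$$\frac{z^0+t(z-z^0)+\gamma\bar z}{1+\gamma}\in P.$$

If $d\in N_H$ is a unit vector, then $d\cdot(\zeta-\zeta^0)\le\gamma$ for all $\zeta\in\pi P$. Apply this to the last point and use $|\pi\bar z-\zeta^0|\le\operatorname{diam}H+\gamma$. We obtain

$$d\cdot(\pi z-\zeta^0)\le\sqrt{\Gamma\gamma}\,(1+\operatorname{diam}H+2\gamma)\qquad\text{for all }z\in Q. \tag{19}$$

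Fix a compact box $X\supseteq H$. The polytope $T=\pi Q\cap X$ contains $H$ and is the image of a polyhedron with at most $\ell+2(n+q)$ inequalities. Distinct vertices of $T$ have distinct faces as preimages, so $T$ has at most $2^{\ell+2(n+q)}$ vertices.

Along a subsequence, the vertices therefore converge and define a polytope $T_\infty\supseteq H$. By (19), every vector in $N_H$ is normal to $T_\infty$ at $\zeta^0$. The reverse inclusion of normal cones follows from $H\subseteq T_\infty$. Thus $N_H$ is polyhedral, a contradiction. ■

The matching upper bound comes from (3) after moving the origin of each term to a feasible point, a translation also used in [20, Theorem 1]. Choose $a_j\in C_j$ and compact boxes $X_j\supseteq C_j$. With $u_j$ as in (3), consider

$$x=\sum_j\nu_j,\qquad\lambda\in\Delta,\qquad\nu_j\in\lambda_jX_j, \tag{20}$$

$$u_j\,g_{ij}\!\left(\frac{\nu_j+\varepsilon(1-\lambda_j)a_j}{u_j}\right)-\varepsilon(1-\lambda_j)g_{ij}(a_j)\le0. \tag{21}$$

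The values $g_{ij}(0)$ need not be finite.

**Proposition 6** For $0<\varepsilon<1$, the system (20)–(21) is a formulation with gap at most $\varepsilon(q-1)\max_j\operatorname{diam}C_j$. If the $g_{ij}$ are $C^2$ on $\mathbb R^n$ and (S) holds, it is regular with curvature at most $c'/\varepsilon$, where $c'$ does not depend on ε.

**Proof:** The left side of (21) is a perspective composed with an affine map, plus an affine function, so it is convex. If $\nu_j=\lambda_jy$ with $y\in C_j$, convexity bounds it by $\lambda_jg_{ij}(y)\le0$. Hence the projection contains $H$.

At any feasible point, let $y_j$ be the argument of $g_{ij}$ in (21). Since $g_{ij}(a_j)\le0$, we have $y_j\in C_j$. Moreover,

$$x-\sum_j\lambda_jy_j=\varepsilon\sum_j(1-\lambda_j)(y_j-a_j).$$

As $\sum_j(1-\lambda_j)=q-1$, this proves the gap bound. If $\lambda=e_j$, then (20) gives $x=\nu_j=y_j\in C_j$, so the system is a formulation.

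For the last claim, let $Z$ be defined by (20) and the constraints (21) with affine $g_{ij}$, which are linear. At $\lambda_j=1/q$ and $\nu_j=\bar x_j/q$, each remaining constraint has value at most $g_{ij}(\bar x_j)/q<0$. On $Z$ we have $y_j\in X_j$. The second derivative of (21) in a direction $(\dot\nu_j,\dot\lambda_j)$ is

$$u_j^{-1}\,b^T\nabla^2g_{ij}(y_j)\,b,\qquad b=\dot\nu_j-\dot\lambda_j\big(\varepsilon a_j+(1-\varepsilon)y_j\big).$$

For directions in $Z-Z$, both $b$ and $\nabla^2g_{ij}(y_j)$ are bounded independently of ε. Since $u_j\ge\varepsilon$, inequality (5) holds with $\Gamma=c'/\varepsilon$. ■

**Proof of Theorem 2:** Part (a) follows from Propositions 1 and 2 and the form of (11). Each of the $2q$ blocks in (8) and (9) has $2n+1$ auxiliary variables. Part (b) follows from Propositions 4 and 5. Parts (c) and (d) are Propositions 5 and 6. ■

## 4. Illustrative Examples

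The values in this section are obtained analytically.

*Two ellipses.* Let

$$C_1=\{x_1^2/4+x_2^2\le1\},\qquad C_2=\{x_1^2+x_2^2/4\le1\}.$$

The maximum of $x_1+x_2$ over their union is $\sqrt5$. Theorem 1 applies, and (3) becomes $\nu_j^TA_j^{-1}\nu_j\le u_j\lambda_j$. The resulting relaxation bound is

$$\max_{\lambda\in\Delta}\ \sqrt5\,\big(\sqrt{u_1\lambda_1}+\sqrt{u_2\lambda_2}\big)=\sqrt{5(1+\varepsilon)}.$$

The equality follows from the Cauchy–Schwarz inequality, which is tight at $\lambda_1=\lambda_2=1/2$.

In Proposition 3 we may take $r=0.4$, $R=4.4$ and $\varepsilon=0.05$. Writing $u=\lambda_1+0.05$, the constraints for the first ellipse are

$$\frac{\nu_{11}^2}{4u-0.4\omega}+\frac{\nu_{12}^2}{u-0.4\omega}+\frac{0.4u^2}{\omega}\le u,\qquad u\le\omega\le2u,$$

$$\frac{w_{11}^2}{4.4-4/t}+\frac{w_{12}^2}{4.4-1/t}+t\le4.4,\qquad1\le t\le2.$$

The constraints for the second ellipse are symmetric. Every denominator is at least $0.01$. Table 2 compares the bounds.

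**Table 2: Relaxation bounds for two ellipses**

| Formulation | ε | Bound on $x_1+x_2$ |
|---|---|---|
| (3) | 0.05 | $\sqrt{5.25}\approx2.2913$ |
| (3) | 0.001 | $\sqrt{5.005}\approx2.2372$ |
| (7)–(10) | 0.05 | $\sqrt5\approx2.2361$ (exact) |

*Half-ellipses.* Add $x_2\ge0$ to both terms. The two sets then have the same normal cones, so (N) holds. By (17), adding $x_2\ge0$ to the preceding formulation makes it ideal for the new disjunction. If only $C_1$ is cut, its normal cone at $(2,0)$ contains the segment from $(1,0)$ to $(0,-1)$. The function $\sigma_2$ is not piecewise affine on that segment, so no regular formulation is ideal.

*Process synthesis.* The first disjunction of the synthesis model in [8], with its implied bounds and renamed variables, is

$$[\,e^{x_2}-1\le x_1\le10,\ \ x_2\ge0,\ \ x_3=5\,]\ \vee\ [\,x=0\,].$$

The normal cone of the second term is $\mathbb R^3$, while $\sigma_1(-1,t,0)=t\ln t-t+1$ for $1\le t\le11$. Thus (N) fails, and every regular formulation has a positive gap. At any fixed size large enough to include (20)–(21), the least gap is $\Theta(1/\Gamma)$ as $\Gamma\to\infty$.

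## 5. Conclusion

For terms defined by one strictly feasible, strongly convex $C^3$ constraint, we have replaced the limit in the theorem of Furman, Sawaya and Grossmann by an equality at a fixed ε. The formulation remains convex and differentiable, and it uses $O(qn)$ variables. For terms with affine and strongly convex $C^3$ constraints under (S), the same construction is ideal whenever any regular formulation can be. When (N) fails, the trade-off between gap and curvature applies to all regular formulations of bounded size.

We have not tested the formulations numerically. The ellipsoidal formulas are short, but the constants in Lemma 1 are conservative and can lead to long expressions. The number of copies in Proposition 4 can also be exponential in $q$. Reducing these costs, and deciding whether (N) is sufficient for wider classes of constraints, are natural next questions.

## Appendix. Proof of Lemma 1

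*The iterates.* Fix $z\in Z$. On $A$, the map $a\mapsto a+\Lambda^{-1}G_a(z,a)$ has derivative of norm at most $1-1/\Lambda$, and it fixes $a^*$. By induction,

$$|a_l-a^*|\le(1-1/\Lambda)^l\rho,\qquad|a_l|\le2\rho.$$

The choice of $k$ gives $|a_k-a^*|\le\delta$. For $s\in[-\delta,\delta]^n$ we have $|s|\le\sqrt n\,\delta\le1$, so $a=a_k+s$ lies in $A$. The vector $W=G_a(z,a)$ satisfies

$$|W|\le\Lambda|a-a^*|\le\Lambda(1+\sqrt n)\delta\le\frac{2}{25K^6}. \tag{22}$$

*The minimum over $s$.* Strong concavity gives

$$\max_AG(z,\cdot)\le G(z,a)+\tfrac12|W|^2\le U(z,a).$$

Equality holds for the admissible choice $s=a^*-a_k$. This proves the formula for $\min_sh$.

*Derivatives of the iterates.* Since $G$ is $C^3$, the functions $a_l$, $U$ and $h$ are $C^2$. For a direction $\zeta$, put $\theta_l=(\zeta,Da_l\zeta)$. Differentiating (11) gives

$$Da_{l+1}=(I+G_{aa}/\Lambda)Da_l+G_{az}/\Lambda,$$

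$$D^2a_{l+1}[\zeta,\zeta]=(I+G_{aa}/\Lambda)D^2a_l[\zeta,\zeta]+\Lambda^{-1}D^2(G_a)[\theta_l,\theta_l].$$

Since $a_0=0$ and $\|I+G_{aa}/\Lambda\|\le1-1/\Lambda$, induction yields

$$\|Da_l\|\le K,\qquad|D^2a_l[\zeta,\zeta]|\le K(1+K^2)|\zeta|^2\le2K^3|\zeta|^2. \tag{23}$$

*The Hessian of $h$.* Let $V(z,s)=U(z,a_k(z)+s)$, and let primes denote derivatives along a nonzero direction $(\zeta,\xi)$. Since $h''=e^V(V''+V'^2)$, we must show that $V''+V'^2>0$.

Put $\alpha=Da_k\zeta+\xi$ and $\theta=(\zeta,\alpha)$. Then $\theta\ne0$, and we scale the direction so that $|\theta|=1$. With all derivatives of $G$ evaluated at $(z,a)$, set

$$M=-G_{aa},\qquad b=G_{az}\zeta,\qquad v=D(G_a)\theta=b-M\alpha.$$

Then $I\preceq M\preceq KI$ and $|v|\le K$. The chain rule gives

$$V'=G_z\cdot\zeta+W\cdot(\alpha+2v),$$

$$V''=D^2G[\theta,\theta]+2|v|^2+2W\cdot D^2(G_a)[\theta,\theta]+(W-2MW)\cdot D^2a_k[\zeta,\zeta].$$

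Completing the square,

$$D^2G[\theta,\theta]=\zeta^TG_{zz}\zeta+b^TM^{-1}b-v^TM^{-1}v\ \ge\ \zeta^TG_{zz}\zeta+|b|^2/K-|v|^2.$$

By (23), the last two terms of $V''$ have total absolute value at most $(2K+4K^4)|W|$. Also,

$$V'^2\ge(G_z\cdot\zeta)^2-2K(1+2K)|W|.$$

Since $K\ge2$, these estimates give

$$V''+V'^2\ge S-6K^4|W|,\qquad S:=\zeta^TG_{zz}\zeta+|b|^2/K+(G_z\cdot\zeta)^2+|v|^2. \tag{24}$$

Hypothesis 3 and the choice of $K$ imply $S\ge\zeta^TE\zeta/K\ge|\zeta|^2/K^2$. From $\alpha=M^{-1}(b-v)$ we get $|\alpha|^2\le2|b|^2+2|v|^2\le2KS$. Hence $1=|\theta|^2\le(K^2+2K)S\le2K^2S$. Combining this with (22) and (24),

$$V''+V'^2\ge\frac1{2K^2}-\frac{12}{25K^2}=\frac1{50K^2}>0.\qquad■$$
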